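# Prioritized Inverse Kinematics: Unit Invariance, Necessity of Priority, Limit Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the task convergence theorem of An and Lee for prioritized inverse kinematics (PIK) extends among control laws that do not depend on the units of the tasks. We consider constant targets and smooth laws that are linear in the task error, equivariant under orthogonal changes of joint coordinates, and invariant under a change of unit and orthonormal frame in each task space. Such a law converges along all uniformly nonsingular trajectories if and only if it obeys one fixed priority order and its diagonal closed-loop blocks have positive definite symmetric parts. If the law converges on linear kinematics but has no priority order, we construct a globally nonsingular kinematic function on which it has an attracting limit cycle. The same construction shows that the commutation assumption of An and Lee cannot be deleted for the singularity-robust PIK solution, and gives the sharp threshold on task angles and condition numbers that can replace it. Finally, we exhibit a three-link manipulator that this solution keeps spinning forever.

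## I. Introduction

Priority lets a mechanism pursue several tasks without comparing their errors. A lower task acts only in the null space of the higher ones [3], [4], [5], so no exchange rate between meters and radians is needed. Antonelli [6] gave a Lyapunov analysis of such laws in terms of independence of the tasks. An and Lee [1] proved task convergence along nonsingular trajectories, for all positive gains, for a class of block triangular PIK solutions. Their theorem assumes a commutation condition, called (A5). It holds automatically for three of their four solutions but remains a hypothesis for the $\pi_2$-PIK solution, which is the singularity-robust law of Chiaverini [5]. Their sequel [2] assumes instead that the diagonal closed-loop blocks have positive definite symmetric parts.

All of these conditions are sufficient conditions. One might expect the triangular structure to be a convenience of the proofs, since weighted sums approximate strict priority arbitrarily well [7]. We show that it is necessary for linear laws that are independent of units and orthonormal frames, and that the condition of [2] on the diagonal blocks is necessary too. Independence of units has been studied as an algebraic property of generalized inverses [8], [9], [10], but we know of no earlier result on what it implies for nonlinear convergence. Our conclusion resembles Sen's theorem that noncomparable utility scales lead to dictatorship [11], although the proofs are unrelated.

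In Section II, we collect three basic lemmas. In Section III, we define the laws of interest and recall the sufficiency argument, which is essentially that of [1], [2]. In Section IV, we construct periodic error trajectories by the saturation technique of Jurdjevic and Kupka [12], treating the Jacobian as a free input. In Section V, we realize them as attracting orbits of globally nonsingular kinematic functions. In Section VI, we prove the characterization and the sharp threshold for the $\pi_2$-PIK solution. The kinematic functions in these results depend on the law, so we add an explicit manipulator in Section VII. Section VIII concludes the paper.

## II. Preliminary

Smooth means $C^\infty$, and $\epsilon_i$ is the $i$-th standard basis vector. We fix $l\ge2$ tasks of dimensions $m_1,\dots,m_l$ and put $m=\sum_a m_a$. Vectors in $\mathbb R^m$ and $m\times m$ matrices are partitioned accordingly. The set of symmetric positive definite $m\times m$ matrices is $\mathbb P$. The group of changes of units and frames is
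$$\Gamma=\{\operatorname{diag}(\rho_1O_1,\dots,\rho_lO_l)\mid \rho_a>0,\ O_a\in O(m_a)\}.$$

A closed orbit is *attracting* if its nontrivial Floquet multipliers have modulus less than one. Such an orbit attracts a neighborhood exponentially and persists under $C^1$-small changes of the vector field.

**Lemma 1 (Hautus test [13]).** Let $A_0,B_0$ be smooth $T$-periodic real matrix functions. Assume that no nonzero complex row vector function $\eta$ satisfies
$$\dot\eta=-\eta A_0,\qquad \eta B_0\equiv0,\qquad \eta(0)=\chi\,\eta(T)\ \text{ for some }|\chi|\ge1 .$$
Then $\dot\xi=(A_0+B_0K_0)\xi$ is exponentially stable for some $T$-periodic $K_0$.

We may take $K_0$ smooth, because the monodromy matrix depends continuously on $K_0\in L^1$.

**Lemma 2 (Kantorovich inequality [14, Sec. 7.4]).** Let $X$ be symmetric positive definite with condition number $\kappa^2$. The maximum over $x\ne0$ of the angle between $x$ and $Xx$ is
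$$\gamma(\kappa)=2\arctan\frac{\kappa-1}{\kappa+1}.$$

**Lemma 3.** Let $n\ge4$ and $Z=\{0\}\times\mathbb R\subset\mathbb R^{n-1}\times\mathbb R$. Let $\Psi:\mathbb R^n\to\mathbb R^n$ be smooth, commute with translation by $(0,T)$, fix $Z$ pointwise, and satisfy $\det D\Psi>0$ on $Z$. Then some diffeomorphism $h$ of $\mathbb R^n$ equals $\Psi$ near $Z$, commutes with translation by $(0,2T)$, and has bounded $Dh$ and $(Dh)^{-1}$.

*Proof.* On $Z$ we have $D\Psi=\begin{bmatrix}U(z)&0\\ *&1\end{bmatrix}$ with $\det U>0$. The fundamental group of $GL^+_{n-1}(\mathbb R)$ has order two, so there is a smooth homotopy $U_s$ of $2T$-periodic loops from $I$ to $U$.

Follow the maps $(w,z)\mapsto(U_s(z)w,z)$ by the straight-line homotopy to $\Psi$. After reparametrization, this gives a smooth family $\Psi_s$ on $\mathbb R^{n-1}\times(\mathbb R/2T\mathbb Z)$ from the identity to $\Psi$. Each $\Psi_s$ fixes the central circle and has invertible derivative there. By compactness, all $\Psi_s$ are embeddings on one neighborhood of that circle.

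The time-dependent vector field $\partial_s\Psi_s\circ\Psi_s^{-1}$ vanishes on the circle. Cut it off outside a smaller neighborhood. Its time-one flow equals $\Psi$ near the circle and is the identity outside a compact set. Let $h$ be the lift of this map. ∎

## III. Unit-Invariant Inverse Kinematics

Let $f=(f_1,\dots,f_l):\mathbb R^n\to\mathbb R^m$ be a smooth forward kinematic function and let $p\in\mathbb R^m$ be a constant target. Write $e=p-f$, $J=Df$, and $W=JJ^T$. We call $f$ *regular on a set* if the values of $W$ on that set lie in a compact subset of $\mathbb P$. We call it *regular* if it is regular on $\mathbb R^n$. A regular $f$ has neither kinematic nor algorithmic singularities.

A *law* is a smooth map $A:\mathbb P\to\mathbb R^{m\times m}$, which includes the feedback gains. It generates the closed loop
$$\dot q=u(q)=J^+A(W)e,\qquad\text{so that}\qquad \dot e=-A(W)e.\tag{1}$$
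Every smooth rule $u=\Phi(J)e$ that satisfies $\Phi(JO)=O^T\Phi(J)$ for all orthogonal $O$ has this form. Indeed, $J\Phi(J)$ then depends only on $W$, and reflection in the row space of $J$ shows that $u$ lies in that space.

Factor $J=C\hat J$, where $C$ is lower triangular with positive diagonal and $\hat J$ has orthonormal rows. Let $C_D$ be the block diagonal part of $C$, and let $K=\operatorname{diag}(k_aI_{m_a})$ with $k_a>0$. With identity preconditioner and activation, the PIK solutions of [1] are
$$u=\hat J^TC_D^TLKe,\qquad L\text{ block lower triangular}.\tag{2}$$
When $L$ is a smooth function of $W$, this is (1) with $A=CC_D^TLK$. Hence a law has the form (2) exactly when $A$ is block lower triangular.

In particular, the $\pi_2$-PIK solution is
$$u=\sum_{a=1}^l k_aN_{a-1}J_a^TH_ae_a,\qquad H_a=(W_{aa}+\lambda_a^2I)^{-1},\qquad \lambda_a^2=\frac{\mu_a^2}{\det(C_{aa}C_{aa}^T)^\nu}.\tag{3}$$
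Here $\mu_a,\nu\ge0$, $N_0=I$, and $N_a$ is the orthogonal projector onto the common null space of $J_1,\dots,J_a$. Its diagonal blocks are $A_{aa}=k_aC_{aa}C_{aa}^TH_a$. Assumption (A5) of [1] asks that $C_{aa}C_{aa}^T$ and $H_a$ commute.

**Definition 4.** A law $A$ is

- *unit invariant* if $A(GWG^T)=GA(W)G^{-1}$ for all $G\in\Gamma$ and $W\in\mathbb P$;
- *convergent* if, for all $n\ge m$, $f$, and $p$, we have $e\to0$ on every trajectory $q:[0,\infty)\to\mathbb R^n$ on which $f$ is regular;
- *linearly stable* if all eigenvalues of every $A(W)$ have positive real parts;
- *prioritized* if one renumbering of the tasks makes every $A(W)$ block lower triangular;
- *dissipative* if every $A_{aa}(W)+A_{aa}(W)^T$ is positive definite, and *weakly dissipative* if every such matrix is positive semidefinite.

Unit invariance says that replacing $(f,p)$ by $(Gf,Gp)$ leaves $u$ unchanged. It implies $A(\rho W)=A(W)$ for $\rho>0$. Linear stability says that the law converges for every linear regular $f$.

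**Lemma 5.** Assume that $W$ stays in a compact set $\Omega\subset\mathbb P$ along a trajectory, and that $A$ is prioritized and dissipative on $\Omega$. Then $e\to0$ exponentially and $q$ converges.

*Proof.* Let $D=\operatorname{diag}(\delta^aI_{m_a})$. The blocks of $DAD^{-1}$ are $\delta^{a-b}A_{ab}$, and they vanish for $a<b$. For small $\delta>0$, the symmetric part of $DAD^{-1}$ is therefore uniformly positive definite on $\Omega$. So $\|De\|$ decays exponentially, and so does $\|u\|$. ∎

## IV. Periodic Error Trajectories

In this section, we regard $W$ as a freely chosen function of time.

**Definition 6.** A *loop* is a smooth $T$-periodic pair $(W,c):\mathbb R\to\mathbb P\times(\mathbb R^m\setminus\{0\})$ with $\dot c=-A(W)c$. Let $M$ be the monodromy matrix of $\dot y=-A(W(t))y$. The loop is *dominant* if $1$ is an algebraically simple eigenvalue of $M$, all other eigenvalues have modulus less than one, and the left eigenvector $\zeta_0$ for $1$ satisfies $\zeta_0\dot c(0)\ne0$.

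**Lemma 7.** Let $A$ be unit invariant and linearly stable. Let $\Omega\subset\mathbb P$ be open and connected, with $I\in\Omega$ and $G\Omega G^T=\Omega$ for all $G\in\Gamma$.

1. If $A$ is not prioritized on $\Omega$, or not weakly dissipative on $\Omega$, then there is a dominant loop with $W(t)\in\Omega$.
2. If $A$ is prioritized on $\Omega$ and $v^TA_{aa}(W_0)v=0$ for some $a$, $v\ne0$, and $W_0\in\Omega$, then there is a loop with $W(t)\in\Omega$.

*Proof.* *1)* Consider smooth paths $W:[0,T]\to\Omega$, of any duration, that equal $I$ near both ends. The transition matrices of $\dot y=-A(W(t))y$ along these paths form a semigroup $\mathcal S$. Its closure $\overline{\mathcal S}$ contains $e^{-tA(W)}$ for $t\ge0$ and $W\in\Omega$, since we may move quickly from $I$ to $W$, wait, and return quickly.

Let $\mathcal C$ be the closed convex cone generated by $A(\Omega)$. The Lie product formula gives $e^{-X}\in\overline{\mathcal S}$ for every $X\in\mathcal C$. By unit invariance, $\mathcal C$ is invariant under conjugation by $\Gamma$. We claim that
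$$\overline{\mathcal S}\text{ contains a diagonal }\Delta\text{ with one entry }\Delta_{ii}>1\text{ and all other diagonal entries in }(0,1].\tag{4}$$

Suppose first that $A$ is not prioritized on $\Omega$. For $a\ne b$, draw an edge $a\to b$ if $A_{ab}\not\equiv0$ on $\Omega$. This graph has a directed cycle.

For an edge $a\to b$, let $i$ and $j$ be the first indices of the blocks $a$ and $b$. After an orthogonal change of frames, some $A(W)$ has a nonzero $(i,j)$ entry. Conjugate it by the element of $\Gamma$ that multiplies block $a$ by $\rho$ and block $b$ by $\rho^{-1}$. Divide by $\rho^2$ and let $\rho\to\infty$. Only the block $(a,b)$ survives.

Next, average over conjugations by the diagonal sign matrices with $+1$ in positions $i$ and $j$. Only the entry $(i,j)$ survives, and another sign matrix reverses its sign. Hence $\pm\epsilon_i\epsilon_j^T\in\mathcal C$, and
$$U_{ij}(t)=I+t\epsilon_i\epsilon_j^T\in\overline{\mathcal S}\qquad\text{for all }t\in\mathbb R.$$
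For distinct indices, $U_{ij}(s)U_{jk}(t)U_{ij}(-s)U_{jk}(-t)=U_{ik}(st)$. Applying this identity along a directed cycle, we find $i\ne k$ such that $U_{ik}(t)$ and $U_{ki}(t)$ lie in $\overline{\mathcal S}$ for all $t$. These matrices generate $SL_2(\mathbb R)$ on the coordinates $i,k$. So (4) holds with the entries $2,\tfrac12,1,\dots,1$.

Suppose next that $A$ is prioritized on $\Omega$ and $v^TA_{aa}(W)v<0$ for a unit vector $v$. Triangularity and linear stability give $\operatorname{tr}A_{bb}(W)>0$ for every $b$. Change frames so that $v$ corresponds to a basis vector $\epsilon_i$. Average $A(W)$ over conjugations by the orthogonal $G\in\Gamma$ with $G\epsilon_i=\pm\epsilon_i$. The average $X\in\mathcal C$ is diagonal, has $X_{ii}<0$, and has the same block traces as $A(W)$. Its remaining diagonal entries are constant within each block, so they are positive. Thus (4) holds with $\Delta=e^{-X}$.

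We now close the loop. The matrix $A(I)$ commutes with all orthogonal elements of $\Gamma$. Hence $A(I)=\operatorname{diag}(\alpha_aI_{m_a})$, and $\alpha_a>0$ by linear stability. At some $s_0>0$, the $i$-th diagonal entry of $\Delta e^{-sA(I)}$ crosses $1$ while all others lie in $(0,1)$. So $\det(I-\Delta e^{-sA(I)})$ changes sign at $s_0$.

Choose $M_k\in\mathcal S$ with $M_k\to\Delta$. For large $k$, there are $s_k\to s_0$ such that $M_ke^{-s_kA(I)}$ has the eigenvalue $1$. These matrices converge to $\Delta e^{-s_0A(I)}$. For large $k$, the eigenvalue $1$ is therefore simple and the other eigenvalues lie in the open unit disk. Suitably normalized left and right eigenvectors $\zeta_k,c_k$ converge to $\epsilon_i^T,\epsilon_i$, so $\zeta_kA(I)c_k\ne0$ for large $k$.

Hold $W=I$ for time $s_k$, follow the path that produces $M_k$, and repeat. With $c(0)=c_k$, this is a dominant loop.

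*2)* Let $\|v\|=1$ and $w=A_{aa}(W_0)v$. Then $w\perp v$, and $w\ne0$ because $A(W_0)$ is block triangular and invertible. Let $\Xi$ have the block $vw^T-wv^T$ in position $(a,a)$ and zeros elsewhere. Then $G(t)=e^{t\Xi}\in\Gamma$ is periodic.

The matrix $A(W_0)+\Xi$ is block triangular, and its $a$-th diagonal block annihilates $v$. So it has a null vector $c_0\neq0$. By unit invariance, $(GW_0G^T,\,Gc_0)$ is a loop. ∎

## V. Realization by a Kinematic Function

A loop is not yet a counterexample, because $W$ must come from the derivative of a function $f$ along the motion that the law itself produces. We construct such an $f$ and use its second derivative as a stabilizing feedback.

If $f$ is periodic in its last variable, we regard that joint as revolute. A *cycle* is then a nonconstant closed orbit of (1) on $\mathbb R^{n-1}\times S^1$. On a cycle, the error is periodic and never zero.

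**Lemma 8.** Let $A$ be unit invariant and linearly stable, let $(W,c)$ be a loop, and let $n\ge\max\{m+1,4\}$. There is a regular $f:\mathbb R^n\to\mathbb R^m$, $2\pi$-periodic in its last variable, such that (1) with $p=0$ has a cycle on which $e=c(t)$ and $JJ^T$ is a positive multiple of $W(t)$. If the loop is dominant, the cycle can be made attracting.

*Proof.* We write $z$ for the parameter of the loop and a prime for $d/dz$. Since $A(W)$ is invertible, $c'\ne0$. Multiplying $W$ by a positive function does not change $A(W)$, so we may assume $c'^TW^{-1}c'=1$.

An oriented vector bundle over a circle is trivial. We can therefore complete $c'$ to a smooth $T$-periodic frame
$$P=[F,\ c'],\qquad PP^T=W,\qquad\det P>0.$$
Let $\Pi$ consist of the first $m-1$ rows of $P^{-1}$, so that $\Pi F=I$ and $\Pi c'=0$.

*Step 1: A local model with $m$ joints.* Let $\Sigma(z):\mathbb R^{m-1}\times\mathbb R^{m-1}\to\mathbb R^m$ be symmetric bilinear, and let $Q(z)\in SO(m-1)$. Both are chosen below. Write $\Sigma[\xi]$ for the matrix of $\Sigma[\xi,\cdot]$, and put $\Theta=Q'Q^T$. Define the error function $E=-f$ by
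$$E(x,z)=g(Q(z)x,z),\qquad g(\xi,z)=c(z)+F(z)\xi+\tfrac12\Sigma(z)[\xi,\xi].$$
On the axis $x=0$, we have $DE=[FQ,\ c']$ and $DE\,DE^T=W$. Near the axis $E$ is a local diffeomorphism, so (1) is equivalent to $\dot E=-A(DE\,DE^T)E$. Hence $(x,z)=(0,t)$ is a trajectory with error $c(t)$.

In the coordinate $\xi=Qx$,
$$DE\,DE^T=W+Y[\xi]+Y[\xi]^T+O(\|\xi\|^2),\qquad Y[\xi]=\big[\Sigma[\xi],\ (F'+F\Theta)\xi\big]P^T.$$
For symmetric $V$, define $B[V]=(DA(W)[V])\,c$. Expand $g_\xi\dot\xi+g_z\dot z=-A(DE\,DE^T)g$, using $\dot\xi=O(\|\xi\|)$ and $\dot z=1+O(\|\xi\|)$. Multiplying by $\Pi$ gives the transverse linearization
$$\xi'=-\Pi(F'+AF)\xi-\Pi B\big[Y[\xi]+Y[\xi]^T\big],\tag{5}$$
where $A=A(W(z))$. If attraction is not required, take $\Sigma=0$ and $Q=I$, and go to Step 5.

*Step 2: Stabilizability.* Assume that the loop is dominant. We apply Lemma 1 to
$$\xi'=-\Pi(F'+AF)\xi-\Pi B[V],\tag{6}$$
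whose input is the symmetric matrix $V$. Suppose that a nonzero $\eta$ satisfies the three conditions in Lemma 1, and put $\zeta=\eta\Pi$. Then $\zeta F=\eta$, $\zeta c'=0$, and $\zeta B\equiv0$.

Differentiating $\zeta F=\eta$ and using $\eta'=\zeta(F'+AF)$ gives $\zeta'F=\zeta AF$. Differentiating $\zeta c'=0$ and using $c''=-Ac'-B[W']$ gives $\zeta'c'=\zeta Ac'$. Since $P$ is invertible, $\zeta'=\zeta A$. It follows that
$$\zeta(T)M=\zeta(0)=\chi\zeta(T).$$
By dominance, $\chi=1$ and $\zeta(0)$ is a nonzero multiple of $\zeta_0$. This contradicts $\zeta(0)c'(0)=0$. Therefore, some smooth $T$-periodic linear feedback $V=V(z)[\xi]$ makes (6) exponentially stable.

*Step 3: Realizing the feedback.* Since $A(\rho W)=A(W)$, we have $B[W]=0$. It is thus enough to find $\Sigma$, a skew-symmetric $\Theta$, and a linear form $\phi$ such that
$$Y[\xi]+Y[\xi]^T=V[\xi]+\phi(\xi)W.\tag{7}$$
Write
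$$P^{-1}V[\xi]P^{-T}=\begin{bmatrix}V_1[\xi]&V_2\xi\\(V_2\xi)^T&v_3^T\xi\end{bmatrix},\qquad P^{-1}F'=\begin{bmatrix}U\\ \omega^T\end{bmatrix},\qquad P^{-1}\Sigma[\xi]=\begin{bmatrix}\Sigma_1[\xi]\\(\Sigma_2\xi)^T\end{bmatrix}.$$
Symmetry of $\Sigma$ means that $\Sigma_2=\Sigma_2^T$ and that $(\Sigma_1[\epsilon_k])_{ij}$ is symmetric in $j,k$. Equation (7) becomes
$$2\omega^T\xi=v_3^T\xi+\phi(\xi),\qquad \Sigma_2+\Theta=V_2-U,\qquad \Sigma_1[\xi]+\Sigma_1[\xi]^T=V_1[\xi]+\phi(\xi)I.$$
The first equation defines $\phi$. The second is solved by the symmetric and skew-symmetric parts of $V_2-U$. For the third, let $b_{ijk}=b_{jik}$ be the $(i,j)$ entry of its right-hand side at $\xi=\epsilon_k$. The Christoffel formula
$$(\Sigma_1[\epsilon_k])_{ij}=\tfrac12(b_{ijk}+b_{ikj}-b_{jki})$$
solves it and has the required symmetry. We obtain smooth $T$-periodic $\Sigma$ and $\Theta$ for which (5) is exponentially stable.

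*Step 4: Making $Q$ periodic.* Solve $Q_0'=\Theta Q_0$ with $Q_0(0)=I$. For an integer $k\ge1$, write $Q_0(kT)=e^{\Xi_k}$ with $\Xi_k$ skew-symmetric and $\|\Xi_k\|\le\pi$. Since $Q_0(z+kT)=Q_0(z)Q_0(kT)$, the matrix
$$Q(z)=Q_0(z)e^{-z\Xi_k/(kT)}$$
is $kT$-periodic. It also satisfies $\|Q'Q^T-\Theta\|\le\pi/(kT)$. Using this $Q$ changes the coefficients of (5) by $O(1/k)$, uniformly in $z$. By Gronwall's inequality, exponential stability is preserved for large $k$. Fix such a $k$.

*Step 5: The remaining joints.* For $y\in\mathbb R^{n-m}$, put
$$E(x,y,z)=g(Q(z)x,z)-\tfrac12\|y\|^2c'(z).$$
The closed loop is $\dot q=-DE^T\lambda$, where $\lambda=(DE\,DE^T)^{-1}A(DE\,DE^T)E$. The new term changes the equations for $x$ and $z$ by $O(\|y\|^2)$. On the axis we have $\lambda=-W^{-1}c'$, so the equation $\dot y=(c'^T\lambda)y$ linearizes to $\dot y=-y$. The axis is therefore still a closed orbit, and it is attracting in the dominant case.

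*Step 6: Global extension.* Define
$$\Psi(x,y,z)=\big(E(x,y,z)-c(z-y_1),\ y_2,\dots,y_{n-m},\ z-y_1\big).$$
This map fixes the axis and commutes with translation by the period of $E$. On the axis, its Jacobian determinant is $\det[FQ,\ c']>0$. Let $h$ be the diffeomorphism given by Lemma 3.

The map $\Lambda(v,w,z)=v+c(z)$ on $\mathbb R^m\times\mathbb R^{n-m-1}\times\mathbb R$ is regular, and $\Lambda\circ\Psi=E$. Hence $f=-\Lambda\circ h$ is regular, is periodic in $z$, and equals $-E$ near the axis.

Finally, replacing $f(q)$ by $f(\rho q)$ only rescales the joint trajectories, because $A(\rho^2W)=A(W)$. So the period can be made $2\pi$. ∎

## VI. Task Convergence

We can now characterize the convergent unit-invariant laws.

**Theorem 9.** Let $A$ be a unit-invariant law and fix $n\ge\max\{m+1,4\}$. The following are equivalent.

1. $A$ is convergent.
2. For every regular $f:\mathbb R^n\to\mathbb R^m$ and every $p$, all trajectories of (1) satisfy $e\to0$.
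3. $A$ is prioritized and dissipative.

If $A$ is linearly stable and violates 3), then some regular $f:\mathbb R^n\to\mathbb R^m$ has a cycle. If, in addition, $A$ is not prioritized or not weakly dissipative, then the cycle can be made attracting.

*Proof.* Lemma 5 shows that 3) implies 1), and 1) clearly implies 2).

Assume that 3) fails. If $A$ is not linearly stable, choose $W$ such that $A(W)$ has an eigenvalue with nonpositive real part. Then $f(q)=[W^{1/2},\ 0]q$ violates 2).

If $A$ is linearly stable, apply Lemma 7 with $\Omega=\mathbb P$. Its first part gives a dominant loop unless $A$ is prioritized and weakly dissipative. In that remaining case, its second part gives a loop. Lemma 8 turns these loops into the asserted cycles, which violate 2). ∎

Thus every convergent unit-invariant law belongs to the class (2) after one fixed renumbering of the tasks. In particular, priority cannot be replaced by weights in a unit-invariant way, however large the ratios of the weights are.

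**Corollary 10.** Let $k_a,w_a>0$ be arbitrary and let $n\ge\max\{m+1,4\}$. Each of the laws
$$u=\sum_ak_aJ_a^+e_a,\qquad u=\arg\min_y\Big(\|y\|^2+\sum_aw_a\frac{\|k_ae_a-J_ay\|^2}{\|J_a\|_F^2}\Big)$$
has an attracting cycle for some regular $f:\mathbb R^n\to\mathbb R^m$.

*Proof.* Both laws are unit invariant. Their matrices are
$$W\operatorname{diag}(k_aW_{aa}^{-1})\qquad\text{and}\qquad (W^{-1}+D)^{-1}DK,\qquad\text{where } D=\operatorname{diag}\Big(\frac{w_a}{\operatorname{tr}W_{aa}}I_{m_a}\Big).$$
Each is a product of two symmetric positive definite matrices, the second of which is block diagonal. So both laws are linearly stable. Such a product is block triangular only if its first factor is block diagonal, and here this forces $W$ to be block diagonal. Hence neither law is prioritized, and Theorem 9 applies. ∎

The undamped solution (3) is invariant under all linear changes of coordinates within each task, and it stays bounded at algorithmic singularities. The next corollary shows that a convergent law with these two features must switch off a whole task when a single direction of that task comes into conflict.

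**Corollary 11.** Assume $A(GWG^T)=GA(W)G^{-1}$ for all invertible block diagonal $G$. Then $A$ is convergent if and only if it is prioritized and $A_{aa}(W)=\alpha_a(W)I$ with $\alpha_a>0$ for every $a$.

In that case, number the tasks by priority. Let $\zeta^TJ_0=0$, where $\zeta_a\ne0$ and $\zeta_b=0$ for $b>a$. If $J^+A(JJ^T)$ stays bounded along a sequence of full-rank matrices $J\to J_0$, then $\alpha_a\to0$ along this sequence.

*Proof.* If $v$ and $A_{aa}v$ are linearly independent, some invertible $G_a$ makes their images orthogonal. Then $G_aA_{aa}G_a^{-1}$ violates dissipativity. So the first statement follows from Theorem 9. For the second, $\zeta^TA=(\zeta^TJ)(J^+A)\to0$, and the $a$-th block of $\zeta^TA$ is $\alpha_a\zeta_a^T$. ∎

We next find the geometric bounds under which (3) does converge. Let $\kappa_a$ be the condition number of $J_a$. For $a\ge2$, let $\theta_a$ be the smallest principal angle between the row space of $J_a$ and the row space of the higher tasks. Then
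$$S_a=W_{aa}^{-1/2}C_{aa}C_{aa}^TW_{aa}^{-1/2}\le I,\qquad\lambda_{\min}(S_a)=\sin^2\theta_a.$$
The matrix inequality behind the first part of the next theorem is the classical criterion for positivity of a Jordan product [15]. The second part shows that it is also the dynamical threshold.

**Theorem 12.** Consider the $\pi_2$-PIK solution (3) with any $k_a>0$ and $\mu_a,\nu\ge0$. Let $\kappa\ge1$ and $\theta\in(0,\pi/2]$, and consider the bounds
$$\kappa_a\le\kappa,\qquad\theta_a\ge\theta\qquad(2\le a\le l).\tag{8}$$

1. If $\sin\theta>\frac{\kappa-1}{\kappa+1}$, then $e\to0$ exponentially on every trajectory on which $f$ is regular and (8) holds.
2. If $\sin\theta<\frac{\kappa-1}{\kappa+1}$, $m_a\ge2$ for some $a\ge2$, and $n\ge m+1$, then some regular $f:\mathbb R^n\to\mathbb R^m$ has an attracting cycle on which (8) holds.

*Proof.* We have $\gamma(1/\sin\theta)=\pi/2-2\arctan(\sin\theta)$. Therefore $\gamma(\kappa)+\gamma(1/\sin\theta)-\pi/2$ has the sign of $\frac{\kappa-1}{\kappa+1}-\sin\theta$. Also, $H_a$ commutes with $W_{aa}$, so
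$$v^TA_{aa}v=k_a\langle S_ax,H_ax\rangle,\qquad x=W_{aa}^{1/2}v.\tag{9}$$

*1)* The block $A_{11}=k_1W_{11}H_1$ is symmetric positive definite. For $a\ge2$, the condition numbers of $H_a$ and $S_a$ are at most $\kappa^2$ and $1/\sin^2\theta$, respectively. By Lemma 2, the angle between $S_ax$ and $H_ax$ is less than $\pi/2$, so (9) is positive. The bounds (8) define a closed subset of $\mathbb P$, so Lemma 5 applies.

*2)* First let all $\mu_b=0$. The law is then unit invariant. It is linearly stable because its diagonal blocks are products of two positive definite matrices.

Let $\Omega$ be the component containing $I$ of the open set on which (8) holds strictly. The quantities $\kappa_b,\theta_b$ are invariant under $\Gamma$, and every matrix $GG^T$ with $G\in\Gamma$ lies in $\Omega$. So $\Omega$ is invariant under $\Gamma$.

Choose $\tilde\kappa<\kappa$ and $\tilde\theta>\theta$ close enough to $\kappa$ and $\theta$ that the inequality in 2) still holds. Take symmetric $2\times2$ matrices $S$ with eigenvalues $1,\sin^2\tilde\theta$ and $H$ with eigenvalues $1,\tilde\kappa^{-2}$. Orient them so that they turn one vector $x$ by their maximal angles in opposite directions. Then $\langle Sx,Hx\rangle<0$.

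Write $I-S=ww^T$. Let $W_0$ be the identity except for the principal submatrix
$$\begin{bmatrix}1&w^TH^{-1/2}\\H^{-1/2}w&H^{-1}\end{bmatrix}$$
on the first coordinate of task $1$ and the first two coordinates of task $a$. Then $W_0\in\mathbb P$, $S_a=\operatorname{diag}(S,I)$, $\kappa_a=\tilde\kappa$, and $\theta_a=\tilde\theta$. Shrinking $w$ to zero and then moving $H$ to $I$ through its powers shows that $W_0\in\Omega$. By (9), the law is not weakly dissipative on $\Omega$. Since $m\ge3$, Lemmas 7 and 8 give a regular $f$ with $p=0$ and an attracting cycle on which (8) holds strictly.

For general damping, replace this $f$ by $\rho f$. This does not change $\kappa_b$ or $\theta_b$. Its only effect on the vector field (3) is to multiply each $\lambda_b^2$ by $\rho^{-2-2\nu m_b}$. As $\rho\to\infty$, the field converges to the undamped one in $C^1$ near the cycle. So the attracting cycle persists for large $\rho$, and (8) still holds on it. ∎

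**Remark 13.** Take $\mu_a>0$ and an integer $\nu$. Then the cycles of Theorem 12 satisfy every hypothesis of the task convergence corollary in [1, Sec. VI] except (A5), including the uniform lower bounds on $\sigma_{\min}(C_{aa})$. Hence (A5) cannot be deleted there for any gains or damping, once a task below the first has dimension at least two. In particular, independence of the tasks at every configuration does not imply global convergence of (3).

**Remark 14.** Unit invariance is needed in Theorem 9. The law $u=J^Te$ is not prioritized, but it is convergent because $A(W)=W$.

The attracting cycles, on the other hand, do not rely on a finely tuned $f$. They persist under $C^2$-small changes of $f$ near the cycle. By approximation, they therefore also occur for trigonometric polynomials $f$ that are regular near the cycle.

## VII. Example

Consider a planar three-link manipulator with link lengths $4,4,1$, and identify the plane with $\mathbb C$. The first task holds the elbow at a fixed angle, as an active joint limit would. The second task positions the end-effector:
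$$f_1(q)=q_2,\qquad f_2(q)=4e^{iq_1}+4e^{i(q_1+q_2)}+e^{i(q_1+q_2+q_3)}.$$
Let $p_1=2\arccos(1/8)$ and, at first, $p_2=0$. The undamped solution (3) is
$$\dot q_2=k_1(p_1-q_2),\qquad(\dot q_1,\dot q_3)=k_2(v_1,v_3),\qquad v=J_2^+e_2.$$
By rotational symmetry, the right-hand side does not depend on $q_1$.

On the invariant surface $q_2=p_1$, write $q_3+p_1/2=2\varphi$ with $|\varphi|<\pi/2$. Put $c=\cos\varphi$, $s=\sin\varphi$, and $\beta=\sqrt{63}/2$. After a rotation of the plane, the vectors from the three joints to the end-effector are
$$2c,\qquad e^{i\varphi}+(\tfrac12+i\beta)e^{-i\varphi},\qquad e^{i\varphi}.$$
Their real and imaginary parts form the vectors
$$X=(2c,\ \tfrac32c+\beta s,\ c),\qquad Y=(0,\ \tfrac12s+\beta c,\ s).$$
The rows of $J_2$ are $-Y$ and $X$, and $e_2=(-2c,0)$. Therefore
$$v=\frac{2c}{\delta}\big(\|X\|^2Y-\langle X,Y\rangle X\big),\qquad\delta=\|X\|^2\|Y\|^2-\langle X,Y\rangle^2.$$
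Here $\delta>0$ because the first two links are not parallel. The full Jacobian satisfies $|\det J|=|\sin2\varphi|$.

With $\tau=\sqrt{63}\tan\varphi$, we compute
$$\|X\|^2s-\langle X,Y\rangle c=4c^2s+X_2(X_2s-Y_2c)=\frac{c^3}{8\beta}\big(16\tau+(\tau+3)(\tau^2+2\tau-63)\big).$$
Factoring the cubic gives
$$\dot q_3=\frac{k_2c^4}{4\beta\delta}(\tau+7)(\tau^2-2\tau-27).$$
The roots are $-7<1-2\sqrt7<1+2\sqrt7$. The middle root is exponentially stable and attracts the whole interval between the other two. This interval contains about 44% of all wrist angles.

At the middle root, $\langle X,Y\rangle=\|X\|^2s/c$ and $cs<0$. Hence
$$\dot q_1=-\frac{4k_2cs\|X\|^2}{\delta}>0,\qquad\|e_2\|=2c>0,\qquad|\det J|=2|cs|>0.$$
These values are approximately $0.175\,k_2$, $1.76$, and $0.84$. The manipulator thus rotates rigidly about its base forever, with a constant error and away from every singularity. The linearization in $(q_2,q_3)$ is triangular with negative diagonal entries, so this closed orbit is attracting for all $k_1,k_2>0$.

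The orbit persists under small changes of the target and the link lengths, and under small damping. On $q_2=p_1$ we have $|f_2|=2\cos\varphi$. So every small $p_2\ne0$ is reached at exactly two configurations modulo $2\pi$, and both are nonsingular. For such a target the two tasks are compatible, yet an open set of initial values leads to endless rotation.

## VIII. Conclusion

We have characterized task convergence along uniformly nonsingular trajectories for smooth unit-invariant laws of the form (1) with constant targets. The block triangular structure of An and Lee and positivity of the diagonal blocks are necessary as well as sufficient. A linearly stable law in this class that has no priority order has an attracting limit cycle for some globally nonsingular kinematic function. For the $\pi_2$-PIK solution with a nonscalar lower task, the curve $\sin\theta=(\kappa-1)/(\kappa+1)$ separates guaranteed convergence from the existence of attracting cycles, and such a cycle occurs on a three-link manipulator. Laws that are nonlinear in the error, or that depend on the configuration other than through $J$ and $e$, are not covered.
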